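\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\bin}{\{0,1\}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\calO}{\mathcal{O}}

\begin{document}

\title{Uncorrectable Samplable Additive Errors:\\
A Short Proof and a Correction of the Oracle Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Yasunaga states that, relative to an oracle, there is a samplable error distribution on $\bin^n$ of entropy $m$, with a membership test, that circuits of size $s$ cannot correct at rate $k/n$. It is stated for $3\log s+\log n+O(1)<m<n-k-2\log s-O(1)$. This paper gives a self-contained proof of about one page under the conditions $k\ge\log s+3$ and $m\ge 2\log s+\log n+\log\log s+O(1)$. The proof allows unbounded encoders and any decoding error probability below $1/2$. It consists of exchanging two values of a random permutation and repeating the decoding experiment.

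The condition on $k$ is absent from the original statement, which is false as printed. If $s\ge4n$, $k\le\log s-3$ and $2m+k\le n$, then every flat distribution of entropy $m$ is correctable in size $s$ with its membership oracle. If $2m+k\ge n+3$, the original zero-error conclusion follows from the pigeonhole principle. Thus, for $s\ge4n$, we prove the theorem wherever it is true, up to additive constants in the boundaries.
\end{abstract}

\section{Introduction}

Classical codes rely on a bound on the number of corrupted symbols. Yasunaga~\cite{Yas15} studied whether a simple error mechanism can take the place of this bound. In a \emph{samplable additive channel}, the error vector may have any weight, but it has bounded entropy and is generated efficiently, independently of the code and the codeword.

Pseudorandom errors show that these assumptions do not suffice for efficient correction if one-way functions exist. The main theorem of~\cite{Yas15} goes further. It says that, relative to an oracle, correction can be hard even when the decoder can recognize the possible error vectors. The argument there divides the correctable samplers into two classes, designs a compression and reconstruction procedure for each class, and counts descriptions. This suggests the following question:
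\begin{quote}
\emph{Is there a direct reason why recognizing the errors does not help to correct them?}
\end{quote}
We give such a reason. For a random sampler, a membership query lets the decoder test one candidate codeword, so $s$ queries cannot search through $8s$ codewords. Making this precise gives a short proof. It also shows that the theorem needs one more hypothesis, since a code with far fewer than $s$ codewords can be searched exhaustively.

\subsection{The Setting}

Let $f:\bin^m\to\bin^n$ be injective. A message $x\in\bin^k$ is received as $\Enc(x)+f(y)$, where $y$ is drawn from the uniform distribution $U_m$ on $\bin^m$. An oracle $\calO_f$ evaluates $f$ and tests membership in its image. The code may be chosen after $f$, and its circuits may query $\calO_f$.

Theorem~1 of~\cite{Yas15} asserts that whenever
\begin{equation}\label{eq:range}
3\log s+\log n+O(1)<m<n-k-2\log s-O(1),
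\end{equation}
the following holds.
\begin{quote}
(U) For some injective $f:\bin^m\to\bin^n$, no oracle circuits $(\Enc,\Dec)$ of total size at most $s$ correct $f(U_m)$ with rate $k/n$ and error probability zero.
\end{quote}
It also asserts that $f(U_m)$ has entropy $m$ and, relative to $\calO_f$, is samplable with a membership test. That part is immediate for every injective $f$.

\subsection{Main Results}

\paragraph{Errors with membership test.}
We prove (U) for
\[
k\ge\log s+3\qquad\text{and}\qquad m\ge2\log s+\log n+\log\log s+O(1)
\]
(Theorem~\ref{thm:main}). The lower bound on $m$ is weaker than the one in~\eqref{eq:range}, and the upper bound is not needed. The conclusion holds for almost every $f$, for encoders of unlimited complexity, and for every error probability below $1/2$. For polynomial-size decoders it applies when both $m$ and $k$ are $\omega(\log n)$, which includes every constant rate (Corollary~\ref{cor:poly}).

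\paragraph{Short messages.}
No proof can cover all of~\eqref{eq:range}, because (U) is false when $s\ge4n$, $k\le\log s-3$ and $2m+k\le n$ (Proposition~\ref{prop:search}). For large $n$, the choice $k=1$, $m=\lfloor n/4\rfloor$, $s=n^2$ is a counterexample within~\eqref{eq:range}. On the other hand, (U) holds for every $s$ when $2m+k\ge n+3$ (Proposition~\ref{prop:dense}).

Table~\ref{tb:result} collects these results. For $s\ge4n$, they decide all of~\eqref{eq:range} except for some parameters with $|k-\log s|<3$ or $2m+k\in\{n+1,n+2\}$.

\begin{table}[ht]
\centering
\caption{Status of (U) Within the Range~\eqref{eq:range}}\label{tb:result}
\smallskip
\begin{tabular}{lll}
\hline\hline
\textbf{Parameters} & \textbf{Status} & \textbf{References}\\
\hline\hline
$k\ge\log s+3$ & True & Theorem~\ref{thm:main}\\
$2m+k\ge n+3$ & True & Proposition~\ref{prop:dense}\\
$k\le\log s-3$, \ $2m+k\le n$, \ $s\ge4n$ & False & Proposition~\ref{prop:search}\\
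\hline\hline
\end{tabular}
\end{table}

\subsection{Related Work}

The problem and the statement we revisit are due to Yasunaga~\cite{Yas15}. His argument adapts Wee's oracle lower bound for compressing samplable sources~\cite{Wee04}, which uses the reconstruction method of Gennaro and Trevisan~\cite{GT00}. We know of no other proof of the theorem and of no earlier correction to its range.

The general techniques below are known. Handling non-uniformity by solving many instances with one oracle appears in the work of Aaronson~\cite{Aar05} and Impagliazzo~\cite{Imp11}; see also~\cite{IK10}. Lemma~\ref{lem:many} follows the sequential form of this method, formulated as \emph{multi-instance games} by Chung, Guo, Liu and Qian~\cite{CGLQ20}. Analyzing an oracle with some values fixed in advance, as in Lemma~\ref{lem:one}, is also the basis of presampling, introduced by Unruh~\cite{Unr07} and extended to permutations by Coretti, Dodis and Guo~\cite{CDG18}. Exchanging two values is a standard way to resample a permutation; see, for example,~\cite{ABKM22}.

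Our contribution is to apply these ideas to a subcode of $8s$ codewords, which removes the encoder from the analysis and treats both kinds of query together, and to identify the correct range of the theorem. No result from the works above is used in the proofs.

\subsection{Organization}

Section~\ref{sec:pre} fixes the definitions. Section~\ref{sec:membership} contains the whole proof of the main theorem. Section~\ref{sec:short}, which is independent of it, deals with short messages.

\section{Preliminaries}\label{sec:pre}

Logarithms are to base $2$, and strings are added bitwise modulo $2$. Throughout, $n,m,k,s$ are integers with $1\le m,k\le n$ and $n\ge2$.

\begin{definition}
A \emph{code} of rate $k/n$ is a pair of functions $\Enc:\bin^k\to\bin^n$ and $\Dec:\bin^n\to\bin^k$. It \emph{corrects} a distribution $Z$ \emph{with error probability $\epsilon$} if every $x\in\bin^k$ satisfies
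\[
\Pr_{z\sim Z}[\Dec(\Enc(x)+z)\ne x]\le\epsilon.
\]
\end{definition}

\begin{definition}
For an injective $f:\bin^m\to\bin^n$, the oracle $\calO_f$ answers a \emph{sampling query} $y\in\bin^m$ with $f(y)$. It answers a \emph{membership query} $z\in\bin^n$ with $1$ if $z\in f(\bin^m)$, and with $0$ otherwise.
\end{definition}

The nodes of an oracle circuit are inputs, Boolean gates of fan-in at most two, and oracle gates. Its outputs are designated wires, and its \emph{size} is the number of nodes. A decoder has $n$ inputs, so we assume $s\ge n$.

Theorem~\ref{thm:main} uses only two facts about decoders of size at most $s$. Each makes fewer than $s$ queries, and there are at most $2^{asn\log s}$ of them, for an absolute constant $a$. For the latter, note that each node has one of $O(1)$ types and at most $n$ incoming wires, and that each such wire, like each of the $k$ outputs, has at most $sn\le s^2$ possible sources.

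\section{Errors with Membership Test}\label{sec:membership}

The proof has two steps. First, a fixed decoder for $8s$ fixed codewords succeeds on a random oracle with probability at most $1/4$, even if many values of the oracle are prescribed. Second, this bound can be applied to many transmissions in succession. The resulting probability is small enough for a union bound over all decoders and all lists of $8s$ codewords.

Let $V=\bin^n$ and $M=2^m$, and identify $\bin^m$ with a subset $Y\subseteq V$ by padding with zeros. If $\pi$ is a uniformly random permutation of $V$, then $f=\pi|_Y$ is a uniformly random injection. Write $\Dec^\pi$ for $\Dec$ with the oracle $\calO_f$.

We say that a sampling query $y$ \emph{reads} the position $y$, and that a membership query $z$ \emph{reads} the position $\pi^{-1}(z)$. The answer to the latter is $1$ exactly when that position lies in $Y$. Induction on the queries gives the following fact.
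\begin{quote}
$(*)$ If a permutation $\pi'$ agrees with $\pi$ on all positions read by $\Dec^\pi(w)$, then $\Dec^{\pi'}(w)$ reads the same positions and has the same output.
\end{quote}

For the next two lemmas, fix a deterministic decoder $\Dec$ making fewer than $s$ queries, a set $X$ of $8s$ messages, and distinct words $c_x\in V$ for $x\in X$. A \emph{trial} chooses $(x,y)\in X\times Y$ uniformly, reads the position $y$, and runs $\Dec^\pi(c_x+\pi(y))$. It \emph{succeeds} if the output is $x$. A trial reads at most $s$ positions.

\begin{lemma}\label{lem:one}
Let $A\subseteq V$ satisfy $|A|+s\le M/16$, and let $\Omega$ be the set of permutations of $V$ that take prescribed distinct values on $A$. For uniformly random $\pi\in\Omega$, a trial succeeds with probability at most $1/4$.
\end{lemma}

\begin{proof}
Choose $\sigma\in\Omega$, $x\in X$, $y\in Y$ and $u\in V$ independently and uniformly. If $y,u\notin A$, let $\pi$ be $\sigma$ with its values at $y$ and $u$ exchanged. Otherwise let $\pi=\sigma$. For fixed $(x,y,u)$, the map $\sigma\mapsto\pi$ is an involution of $\Omega$, so $(\pi,x,y)$ is distributed as in the statement.

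Put $w=c_x+\sigma(u)$, and let $Q$ be the set of positions read by $\Dec^\sigma(w)$. If $y,u\notin A\cup Q$, then $c_x+\pi(y)=w$ and $\pi$ agrees with $\sigma$ on $Q$, so by $(*)$ the trial outputs $\Dec^\sigma(w)$. Success therefore requires one of the four events
\[
u\in A,\qquad y\in A\cup Q,\qquad u\in Q,\qquad \Dec^\sigma(w)=x.
\]
The first has probability $|A|/2^n\le|A|/M$. For the others, note that $w$ is uniform for each fixed $(\sigma,x,y)$, so $\sigma,w,x,y$ are independent. Condition on $(\sigma,w)$. This fixes $Q$ and $\Dec^\sigma(w)$, while $x$ and $y$ remain uniform, and $u=\sigma^{-1}(w+c_x)$ is uniform over $8s$ distinct positions. Since $|Q|\le s-1$, the four probabilities sum to at most
\[
\frac{|A|}{M}+\frac{|A|+s}{M}+\frac{s-1}{8s}+\frac1{8s}\le\frac14.\qedhere
\]
\end{proof}

Next, let $p(\pi)$ be the success probability of a trial for a given $\pi$, and let $t=\lfloor M/(16s)\rfloor$.

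\begin{lemma}\label{lem:many}
For a uniformly random permutation $\pi$ of $V$, we have $\Pr[p(\pi)\ge1/2]\le2^{-t}$.
\end{lemma}

\begin{proof}
Run $t$ trials with the same $\pi$ and independent pairs $(x,y)$. For $j<t$, condition on the record of the first $j$ trials: their pairs $(x,y)$, the set $A$ of positions they read, and the values of $\pi$ on $A$. By $(*)$, for these pairs, every permutation with these values on $A$ produces the same record and the same outputs. Hence $\pi$ is conditionally uniform among such permutations. Since $|A|+s\le ts\le M/16$, Lemma~\ref{lem:one} shows that the next trial succeeds with conditional probability at most $1/4$. Therefore
\[
2^{-t}\Pr[p(\pi)\ge1/2]\le\mathbb{E}[p(\pi)^t]=\Pr[\text{all $t$ trials succeed}]\le4^{-t}.\qedhere
\]
\end{proof}

A union bound now gives the theorem.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Suppose that
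\[
k\ge\log s+3\qquad\text{and}\qquad m\ge2\log s+\log n+\log\log s+C.
\]
Then all but a $2^{-n}$ fraction of the injective functions $f:\bin^m\to\bin^n$ satisfy the following, relative to $\calO_f$.
\begin{enumerate}
\item[(1)] $f(U_m)$ has entropy $m$ and is samplable with a membership test.
\item[(2)] No code of rate $k/n$, with an arbitrary encoder and a decoder of size at most $s$, corrects $f(U_m)$ with error probability less than $1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (1) holds because $f$ is injective, and sampling and testing each take one query.

For (2), fix a set $X\subseteq\bin^k$ of $8s$ messages, and let $f=\pi|_Y$ for a uniformly random $\pi$. Suppose that $(\Enc,\Dec)$ violates (2). Each message is then decoded correctly with probability greater than $1/2$. Thus the words $c_x=\Enc(x)$, $x\in X$, are distinct, and $p(\pi)>1/2$ for this decoder and this list of words. However $\Enc$ depends on $f$, the list is one of at most $2^{8sn}$ possibilities. By Lemma~\ref{lem:many} and a union bound over lists and decoders, (2) fails with probability at most
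\[
2^{8sn}\cdot2^{asn\log s}\cdot2^{-t}.
\]
Since $t\ge2^{C-4}sn\log s-1$, this is at most $2^{-n}$ for a sufficiently large constant $C$.
\end{proof}

The asymptotic version below is Corollary~1 of~\cite{Yas15} with the hypothesis $k=\omega(\log n)$ in place of $m<n-k-\omega(\log n)$. One oracle serves all lengths, and a circuit may query it at other lengths. Here polynomial size means polynomially many nodes and wires.

\begin{corollary}\label{cor:poly}
Let $m(n),k(n)\le n$ both be $\omega(\log n)$, with $m(n)$ computable in time polynomial in $n$. Relative to some oracle, there is a samplable family $\{Z_n\}$ with a membership test, where $Z_n$ is a distribution on $\bin^n$ of entropy $m(n)$, with the following property. Every family of codes of rate $k(n)/n$ with polynomial-size decoders fails, for all sufficiently large $n$, to correct $Z_n$ with error probability less than $1/2$.
\end{corollary}

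\begin{proof}
Choose independent uniformly random injections $f_n:\bin^{m(n)}\to\bin^n$, let the oracle consist of all the $\calO_{f_n}$, and set $Z_n=f_n(U_{m(n)})$. Put $s=\lfloor2^{\min(m,k)/4}\rfloor=n^{\omega(1)}$. For large $n$ we have $8s\le2^k$ and $t\ge s^3/16-1$.

Fix the oracle at all lengths other than $n$. Consider the decoders that make fewer than $s$ queries and have descriptions shorter than $s$ bits. By the same union bound, the probability that one of them, with some encoder, corrects $Z_n$ with error probability less than $1/2$ is at most $2^{8sn+s-t}$. This is at most $2^{-n}$ for large $n$. By the Borel--Cantelli lemma, almost surely this event occurs for only finitely many $n$. The decoders of any polynomial-size family are among those considered once $n$ is large.
\end{proof}

\section{Short Messages}\label{sec:short}

We now examine the part of~\eqref{eq:range} that Theorem~\ref{thm:main} leaves out.

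\subsection{A Positive Result}

When the error set is sparse, the decoder can test every codeword. The code is found by the greedy argument familiar from the Gilbert--Varshamov bound.

\begin{proposition}\label{prop:search}
Suppose that $2m+k\le n$. For every injective $f:\bin^m\to\bin^n$, some linear code of rate $k/n$ corrects $f(U_m)$ with error probability zero and has oracle circuits of total size at most $2n+2^{k+2}$. In particular, \textup{(U)} is false if also $s\ge4n$ and $k\le\log s-3$.
\end{proposition}

\begin{proof}
Let $S=f(\bin^m)$. We construct a $k$-dimensional subspace $L$ with $L\cap(S+S)=\{0\}$, starting from $L=\{0\}$. While $\dim L<k$, we have $|L+S+S|\le2^{k-1+2m}<2^n$, so there is a vector $v\notin L+S+S$. Then $v\notin L$ and $L+v$ is disjoint from $S+S$, so we may adjoin $v$ to $L$.

Let $\Enc$ be a linear bijection from $\bin^k$ to $L$. On input $w$, the decoder asks for every $x'\in\bin^k$ whether $w+\Enc(x')\in S$. If $w\in\Enc(x)+S$, the answer is positive for $x'=x$. Conversely, a positive answer implies $\Enc(x)+\Enc(x')\in L\cap(S+S)$, and so $x'=x$. The decoder outputs the index of the positive answer.

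It remains to count nodes. The encoder computes all linear forms in its $k$ inputs with one node per form, hence $2^k$ nodes. The decoder has $n$ inputs and their $n$ negations, which supply every bit of every query, and $2^k$ membership gates. A binary tree of fewer than $2^k$ OR gates computes, for each prefix, whether the positive index begins with it. Bit $j$ of the index is the OR of these values over the $2^{j-1}$ prefixes of length $j$ ending in $1$. This takes fewer than $2^k$ further gates in all. The total is at most $2n+4\cdot2^k$.
\end{proof}

Consequently, Theorem~1 and Corollary~1 of~\cite{Yas15} both need a further hypothesis. The argument there breaks down in Step~1 of the procedure \textsc{Recover}-$f$ in the proof of Lemma~3. That step retrieves a received word from its rank in the set $\Enc(x)+f(\bin^m)$. This set depends on the values of $f$ that are still to be recovered, so the procedure does not have it.

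\subsection{Errors from Two Subspaces}

The sparsity condition in Proposition~\ref{prop:search} is tight up to an additive constant. As in Proposition~5 of~\cite{Yas15}, the obstruction is a received word with two explanations.

\begin{proposition}\label{prop:dense}
If $2m+k\ge n+3$, there is an injective $f:\bin^m\to\bin^n$ such that no code of rate $k/n$ corrects $f(U_m)$ with error probability zero. In particular, \textup{(U)} holds for every $s$.
\end{proposition}

\begin{proof}
Take a subspace $W\subseteq\bin^n$ of dimension $n-k+1\le2m-2$, and write $W=W_1+W_2$ with subspaces of dimension at most $m-1$. Since $|W_1\cup W_2|\le2^m$, some injective $f$ has an image containing $W_1\cup W_2$. There are $2^k$ messages and only $2^{k-1}$ cosets of $W$, so any encoder maps two distinct messages $x,x'$ into the same coset. Then $\Enc(x)+z_1=\Enc(x')+z_2$ for some $z_1\in W_1$ and $z_2\in W_2$. The decoder errs on at least one of these two transmissions.
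\end{proof}

\section{Conclusions}

For codes with at least $8s$ messages, the oracle bound for samplable additive errors follows from one exchange in a random permutation, repeated trials, and a union bound. When $2m+k\le n$ and $s\ge4n$, exhaustive search shows that this number of messages is optimal up to a constant factor.

\paragraph{The entropy threshold.}
Theorem~\ref{thm:main} requires about $s^2n\log s$ possible error vectors. We have not determined whether the quadratic dependence on $s$ is necessary.

\end{document}
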